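\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bp}{\bar{p}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bD}{\bar{D}}
\newcommand{\bE}{\bar{E}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bJ}{\bar{J}}
\newcommand{\bP}{\bar{P}}
\newcommand{\vpwa}{\varphi_{\textnormal{PWA}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
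\newtheorem{example}{Example}

\begin{document}

\title{Incremental stability of piecewise-affine Lur'e systems\\ through a scalar differential inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise-affine Lur'e system is a piecewise-affine system in feedback with a Lipschitz nonlinearity. Waitman, Bako, Massioni, Scorletti and Fromion gave linear matrix inequalities (LMIs) that ensure the incremental asymptotic stability of such a system. This paper gives a shorter, self-contained proof of their theorem. The LMIs are turned into one scalar differential inequality, so that no switching times are enumerated and no Lyapunov theorem is invoked. The proof yields an explicit exponential estimate for all Carath\'eodory solutions, including those that switch infinitely often in finite time. As a complement, we consider the LMIs obtained by approximating the scalar nonlinearity of a Lur'e system on $\R^n$ with nonzero transfer function. We show that they force a single quadratic Lyapunov function for the whole incremental sector.
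\end{abstract}

\section{Introduction}

A system is incrementally stable when its trajectories approach one another, uniformly in terms of their initial distance \citep{Angeli2002}. For Lur'e systems, in which linear dynamics are closed by a static nonlinearity, the classical test is the incremental circle criterion of \citet{Zames1966}. That test sees only the range of slopes of the nonlinearity.

In order to use more information, \citet{Waitman2016a} split the nonlinearity into a piecewise-affine (PWA) part and a Lipschitz remainder. Their main result, Theorem~4.1 of that paper, states that the resulting PWA Lur'e system is incrementally asymptotically stable whenever certain LMIs are feasible. The LMIs describe a continuous piecewise-quadratic function of two states, in the manner of \citet{Johansson1998}.

The original proof integrates a dissipation inequality over each stay in a region, once for two states in the same region and once for two states in different regions. It then lists the switching times, tacitly taken to be finite in number, and adds up the estimates. After the supply rate is removed, an integral inequality remains. This is converted into stability by a general Lyapunov theorem, adapted from \citet{Angeli2002} and quoted without proof. The closest other argument we know is that of \citet[Theorem~3.5]{Waitman2016b}, for PWA systems without the feedback nonlinearity. It gives exponential decay, again by concatenating estimates between switching times, and it assumes that there is no Zeno behavior.

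In this paper, we prove the theorem without the integrated dissipation inequalities, the list of switching times or the Lyapunov theorem. The certificate and the way of reading the LMIs are those of the papers above. The change is that we regard the certificate, along two trajectories, as a continuous selection from finitely many real functions of time. Such a selection can be differentiated directly, and a single inequality $\dot v\le-\lambda v$ finishes the proof.

The calculus fact behind this step is known in several forms; see the chain rule of \citet{Marcus1972}, the Lipschitz continuity of piecewise smooth functions in \citet[Proposition~4.1.2]{Scholtes2012}, and the Lyapunov analysis of \citet[Proposition~3]{DellaRossa2021}. We claim no novelty for it. The one-variable form needed here follows from the intermediate value theorem in a few lines, so none of these results is used.

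Section~\ref{se:problem} fixes the class of systems and the notion of solution. Section~\ref{se:approach} proves the selection lemma, and Section~\ref{se:main} proves the theorem. The remaining material is not needed for that proof. Section~\ref{se:lure} shows that the LMIs force a common quadratic function when they come from a scalar Lur'e system on $\R^n$ with nonzero transfer function, and Section~\ref{se:examples} gives two examples.

\subsection*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $\R_+=[0,\infty)$. The sign $\succeq$ is componentwise for vectors and refers to the semidefinite order for symmetric matrices. We write $\col$ for vertical stacking and $\bullet$ for a block determined by symmetry. Given two signals $z$ and $\tilde z$, we put $\Delta z=z-\tilde z$. A continuous function $\beta:\R_+^2\to\R_+$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases strictly in its first argument $r$, and decreases to zero in its second.

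\section{Problem formulation}
\label{se:problem}

Let $X\subseteq\R^n$ be the union of closed polyhedra $X_i=\{x\in X\mid G_ix+g_i\succeq0\}$, $i\in\I=\{1,\dots,N\}$, whose interiors are nonempty and pairwise disjoint. A \emph{PWA Lur'e system} has the form
\begin{equation}
\label{eq:sys}
\left\{
\begin{aligned}
\dot x&=A_ix+a_i+Bp\\
q&=C_ix+c_i+Dp\\
p&=-\epsilon(q)
\end{aligned}
\right.
\qquad\text{for }x\in X_i,
\end{equation}
where $p$ and $q$ are scalar and $\epsilon$ is Lipschitz with constant $\eta>0$.

A \emph{trajectory} is a Carath\'eodory solution, that is, a locally absolutely continuous function $x:\R_+\to X$ with the following property: for almost every $t$, there are values $p(t)$, $q(t)$ and an index $i$ with $x(t)\in X_i$ for which \eqref{eq:sys} holds. We call this index the \emph{mode} at time $t$.

The number of switchings is unrestricted and the vector field may be discontinuous, so all solutions treated by \citet{Waitman2016a} are included. As in that paper, the existence of solutions is not at issue, and sliding motions whose velocity belongs to none of the modes are not considered.

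\begin{definition}
System \eqref{eq:sys} is incrementally asymptotically stable if, for some $\beta$ of class $\mathcal{KL}$, any two trajectories $x,\tx$ satisfy $\norm{\Delta x(t)}\le\beta(\norm{\Delta x(0)},t)$ for all $t\ge0$.
\end{definition}

\section{Proposed approach}
\label{se:approach}

Along two trajectories, each quadratic piece of the certificate defines a function of time, whether or not that piece is active. The certificate always equals one of these functions. The next lemma shows that we need not know when it passes from one to another.

\begin{lemma}
\label{le:select}
Let $f_1,\dots,f_m$ be absolutely continuous real functions on a compact interval, and let $f$ be a continuous function with $f(t)\in\{f_1(t),\dots,f_m(t)\}$ for all $t$. Then $f$ is absolutely continuous and, for almost every $t$, we have $\dot f(t)=\dot f_k(t)$ for every $k$ such that $f(t)=f_k(t)$.
\end{lemma}

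\begin{proof}
For $a<b$, the interval $f([a,b])$ is covered by the intervals $f_k([a,b])$. Comparing lengths gives
\[
\abs{f(b)-f(a)}\le\int_a^b\sum_{k}\abs{\dot f_k(t)}\,dt,
\]
so $f$ is absolutely continuous. Hence $f$ and all the $f_k$ are differentiable almost everywhere. A zero of $f-f_k$ at which the derivative exists and is nonzero is an isolated zero, and a subset of $\R$ has at most countably many isolated points.
\end{proof}

\section{Incremental stability of PWA Lur'e systems}
\label{se:main}

To compare two trajectories, put $\bx=\col(x,\tx,1)$ and $\bp=\col(p,\tilde p)$. When $x$ is in mode $i$ and $\tx$ is in mode $j$,
\begin{equation}
\label{eq:aug}
\dot{\bx}=\bA_{ij}\bx+\bB\bp,\qquad \Delta q=\bC_{ij}\bx+\bD\bp,
\end{equation}
where
\[
\bA_{ij}=\begin{bmatrix}A_i&0&a_i\\0&A_j&a_j\\0&0&0\end{bmatrix},\quad
\bB=\begin{bmatrix}B&0\\0&B\\0&0\end{bmatrix},\quad
\bC_{ij}=\begin{bmatrix}C_i&-C_j&c_i-c_j\end{bmatrix},\quad
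\bD=\begin{bmatrix}D&-D\end{bmatrix}.
\]
We also use the matrices
\[
\bG_{ij}=\begin{bmatrix}G_i&0&g_i\\0&G_j&g_j\end{bmatrix},\quad
S=\begin{bmatrix}I_n&-I_n&0\end{bmatrix},\quad
\bJ=S^TS,\quad
\bar I=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Thus $S\bx=\Delta x$, and $\bG_{ij}\bx\succeq0$ on the region $X_{ij}=X_i\times X_j\times\{1\}$. For two distinct regions $X_{ij}$ and $X_{kl}$ that meet, $\bE_{ijkl}$ is a row vector with $\bE_{ijkl}\bx=0$ on their intersection.

The following is Theorem~4.1 of \citet{Waitman2016a}, with an explicit estimate added to the conclusion.

\begin{theorem}
\label{th:main}
Suppose that there are symmetric matrices $P_i$ and $\bP_{ij}$ $(i\ne j)$, symmetric matrices $U_{ij},R_{ij},W_{ij}$ with nonnegative entries, column vectors $L_{ijkl}$ and scalars $\sigma_1,\sigma_2,\sigma_3>0$ such that
\begin{equation}
\label{eq:diag}
\begin{cases}
\sigma_1I_n\preceq P_i\preceq\sigma_2I_n\\[3pt]
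\begin{bmatrix}
A_i^TP_i+P_iA_i+C_i^TC_i+\sigma_3I_n & P_iB+C_i^TD\\
\bullet & D^TD-\eta^{-2}
\end{bmatrix}\preceq0
\end{cases}
\end{equation}
for $i\in\I$,
\begin{equation}
\label{eq:off}
\begin{cases}
\sigma_1\bJ+\bG_{ij}^TU_{ij}\bG_{ij}\preceq\bP_{ij}\preceq\sigma_2\bJ-\bG_{ij}^TR_{ij}\bG_{ij}\\[3pt]
\begin{bmatrix}
\bA_{ij}^T\bP_{ij}+\bP_{ij}\bA_{ij}+\bC_{ij}^T\bC_{ij}+\sigma_3\bJ+\bG_{ij}^TW_{ij}\bG_{ij} & \bP_{ij}\bB+\bC_{ij}^T\bD\\
\bullet & \bD^T\bD-\eta^{-2}\bar I
\end{bmatrix}\preceq0
\end{cases}
\end{equation}
for $i\ne j$, and, with $\bP_{ii}:=S^TP_iS$,
\begin{equation}
\label{eq:cont}
\bP_{ij}=\bP_{kl}+L_{ijkl}\bE_{ijkl}+\bE_{ijkl}^TL_{ijkl}^T
\end{equation}
for distinct regions $X_{ij}$ and $X_{kl}$ that meet. Then any two trajectories of \eqref{eq:sys} satisfy
\begin{equation}
\label{eq:exp}
\norm{\Delta x(t)}\le\sqrt{\sigma_2/\sigma_1}\;e^{-\sigma_3t/(2\sigma_2)}\,\norm{\Delta x(0)},\qquad t\ge0.
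\end{equation}
In particular, \eqref{eq:sys} is incrementally asymptotically stable.
\end{theorem}

\begin{proof}
\emph{Pointwise inequalities} -- For all $\bx\in X_{ij}$ and $\bp\in\R^2$,
\begin{gather}
\sigma_1\norm{\Delta x}^2\le\bx^T\bP_{ij}\bx\le\sigma_2\norm{\Delta x}^2,\label{eq:bounds}\\
2\bx^T\bP_{ij}(\bA_{ij}\bx+\bB\bp)\le-\sigma_3\norm{\Delta x}^2+\eta^{-2}\abs{\Delta p}^2-\abs{\bC_{ij}\bx+\bD\bp}^2.\label{eq:rate}
\end{gather}
For $i\ne j$, evaluate \eqref{eq:off} at $\bx$ and $\col(\bx,\bp)$, and drop the terms in $U_{ij},R_{ij},W_{ij}$, which are nonnegative because $\bG_{ij}\bx\succeq0$. For $i=j$, evaluate \eqref{eq:diag} at $\Delta x$ and $\col(\Delta x,\Delta p)$, noting that $S(\bA_{ii}\bx+\bB\bp)=A_i\Delta x+B\Delta p$ and $\bC_{ii}\bx+\bD\bp=C_i\Delta x+D\Delta p$.

\smallskip\noindent
\emph{Decay} -- Fix two trajectories and put $v_{ij}(t)=\bx(t)^T\bP_{ij}\bx(t)$. By \eqref{eq:cont}, all the $v_{ij}(t)$ with $\bx(t)\in X_{ij}$ have the same value $v(t)$. The function $v$ is continuous, since it agrees with $v_{ij}$ on each of the finitely many closed sets $\{t\mid\bx(t)\in X_{ij}\}$, which cover $\R_+$. So Lemma~\ref{le:select} applies on every compact interval. For almost every $t$, with $i$ and $j$ the modes at time $t$, it gives with \eqref{eq:aug} and \eqref{eq:rate}
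\[
\dot v=\dot v_{ij}\le-\sigma_3\norm{\Delta x}^2+\big(\eta^{-2}\abs{\Delta p}^2-\abs{\Delta q}^2\big)\le-\frac{\sigma_3}{\sigma_2}\,v,
\]
where the last step uses $\abs{\Delta p}\le\eta\abs{\Delta q}$ and \eqref{eq:bounds}. The locally absolutely continuous function $e^{\sigma_3t/\sigma_2}v(t)$ is therefore nonincreasing. Applying \eqref{eq:bounds} at times $0$ and $t$ yields \eqref{eq:exp}.
\end{proof}

For solutions that switch finitely often on bounded intervals, which are those covered by the original proof, even Lemma~\ref{le:select} can be omitted. In that case $v$ is continuous and equals one $v_{ij}$ between consecutive switchings.

Three notational slips in the original statement have been resolved as follows.
\begin{itemize}
\item The multiplier terms are printed there with an undefined $\bE_{ij}$. We use $\bG_{ij}$, as the original proof does.
\item Output matrices appear there both with and without region indices. We allow the indices, which includes the case $C_i=C$, $c_i=0$.
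\item The matrix $\bP_{ii}$ is left implicit there. It is the matrix of the diagonal piece $\Delta x^TP_i\Delta x$ of the certificate.
\end{itemize}
The original also asks that $U_{ij},R_{ij},W_{ij}$ have zero diagonal, which the proof does not need.

\section{Certificates obtained from piecewise-affine approximations}
\label{se:lure}

Theorem~\ref{th:main} was designed for the Lur'e system
\begin{equation}
\label{eq:lure}
\dot x=Ax-B\varphi(Cx),\qquad \varphi=\vpwa+\epsilon.
\end{equation}
Here $\epsilon$ is $\eta$-Lipschitz, and $\vpwa$ is continuous and equals $r_iq+s_i$ on $\mathcal R_i$, where $\mathcal R_1,\dots,\mathcal R_N$ are consecutive nondegenerate closed intervals covering $\R$. This is an instance of \eqref{eq:sys} with
\begin{equation}
\label{eq:data}
X_i=\{x\in X\mid Cx\in\mathcal R_i\},\quad A_i=A-r_iBC,\quad a_i=-s_iB,\quad C_i=C,\quad c_i=0,\quad D=0.
\end{equation}
Every difference quotient of $\varphi$ lies in the interval $\mathcal S=[\min_ir_i-\eta,\ \max_ir_i+\eta]$. Under the next assumption, the theorem has a second explanation, in which switching plays no part.

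\begin{assumption}
\label{as:lure}
The state space is $X=\R^n$, and the transfer function $C(sI_n-A)^{-1}B$ is not identically zero.
\end{assumption}

\begin{proposition}
\label{pr:common}
Let Assumption~\ref{as:lure} hold, and let \eqref{eq:diag}--\eqref{eq:cont} be satisfied for the data \eqref{eq:data}. Then all the $P_i$ are equal to one matrix $P$, and
\begin{equation}
\label{eq:common}
(A-\kappa BC)^TP+P(A-\kappa BC)\preceq-\sigma_3I_n\qquad\text{for all }\kappa\in\mathcal S.
\end{equation}
\end{proposition}

\begin{proof}
Let $j=i+1$, and view $F(x,\tx)=\bx^T\bP_{ij}\bx$ as a polynomial on $\R^{2n}$. Let $K$ be the subspace of vectors $u$ for which $\nabla F\cdot(u,u)\equiv0$. Equivalently, $F$ is invariant under the shifts $(x,\tx)\mapsto(x+\tau u,\tx+\tau u)$, $\tau\in\R$. Since $X_i\times X_j$ has nonempty interior, it suffices to test this at points of $X_i\times X_j$.

\smallskip\noindent
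\emph{Shift invariance} -- Let $u\in\ker C$. The shifts along $u$ preserve both $X_i\times X_j$ and $\Delta x$. By \eqref{eq:bounds}, the polynomial $\tau\mapsto F(x+\tau u,\tx+\tau u)$ is bounded, hence constant. So $\ker C\subseteq K$.

Now take $\mu\in\R$ and evaluate \eqref{eq:rate} at the shifted point with $p=\tilde p=\tau\mu$. Its left side is $\nabla F$ applied to the two velocities. The shift leaves $\nabla F$ unchanged, and $A_iu=A_ju=Au$. The only term of \eqref{eq:rate} that depends on $\tau$ is therefore
\[
\tau\,\nabla F(x,\tx)\cdot(Au+B\mu,\,Au+B\mu).
\]
It is bounded above for $\tau\in\R$, so it vanishes, and $Au+B\mu\in K$.

If $K$ were the hyperplane $\ker C$, that hyperplane would contain $B$ and be invariant under $A$. Then $CA^kB=0$ for all $k\ge0$, contrary to Assumption~\ref{as:lure}. Hence $K=\R^n$, and $F(x,\tx)=F(x-\tx,0)$.

\smallskip\noindent
\emph{Common matrix} -- Fix $z\in X_i\cap X_j$. For $x\in X_i$, the point $\col(x,z,1)$ lies in $X_{ij}\cap X_{ii}$. By \eqref{eq:cont}, $F(h,0)=h^TP_ih$ for $h\in X_i-z$, and hence for all $h$. The points $\col(z,\tx,1)$ with $\tx\in X_j$ give $F(h,0)=h^TP_jh$ in the same way. Thus $P_i=P_{i+1}$.

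Finally, evaluating the second condition of \eqref{eq:diag} at $\col(h,-\delta Ch)$ with $\abs{\delta}\le\eta$ gives \eqref{eq:common} for $\kappa=r_i+\delta$. The inequality is affine in $\kappa$, so it extends to $\mathcal S$.
\end{proof}

Two trajectories of \eqref{eq:lure} satisfy $\Delta\dot x=(A-\kappa(t)BC)\Delta x$ with $\kappa(t)\in\mathcal S$. So \eqref{eq:common} gives \eqref{eq:exp} by differentiating $\Delta x^TP\Delta x$. This is the kind of certificate on which the incremental circle criterion rests. Under Assumption~\ref{as:lure}, no refinement of $\vpwa$ can make the LMIs feasible unless such a certificate already exists.

\section{Examples}
\label{se:examples}

\begin{example}
The hypotheses of Theorem~\ref{th:main} do not bound the number of switchings. Split $\R^2$ along the line $x_2=0$ and use, in both regions,
\[
\dot x_1=-x_1,\qquad \dot x_2=-x_2-\epsilon(x_1),
\]
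so that $A_i=-I_2$, $B=\col(0,1)$, $C_i=[1\ \ 0]$, and $a_i$, $c_i$, $D$ vanish. Take $\eta=\sigma_1=\sigma_2=\sigma_3=1$, $P_i=I_2$, $\bP_{ij}=\bJ$, and all multipliers zero. The block inequalities in \eqref{eq:diag} and \eqref{eq:off} reduce to $-(\Delta x_2-\Delta p)^2\le0$, and the other conditions hold with equality.

Let $g$ be a smooth function with compact support in $(0,\infty)$ that changes sign infinitely often in $[1,2]$, scaled so that $\abs{qg''(q)}\le1$. Then $\epsilon(q)=qg'(q)-g(q)$ is $1$-Lipschitz, and $x(t)=\col(2e^{-t},g(2e^{-t}))$ is a trajectory. It crosses the boundary infinitely often during $[0,\ln2]$. The proof of Section~\ref{se:main} covers it, whereas a finite sum over switching times does not.
\end{example}

\begin{example}
Example~1 of \citet{Waitman2016a} is system \eqref{eq:lure} on $\R^2$ with
\[
A=\begin{bmatrix}-1&0\\3&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad
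\varphi(q)=\begin{cases}2q^3,&\abs q\le1,\\ 6q-4\sign q,&\abs q>1.\end{cases}
\]
Assumption~\ref{as:lure} holds because $CAB=3$. For every choice of $\vpwa$, the interval $\mathcal S$ contains $\varphi'(0)=0$ and $\varphi'(2)=6$. With $u=\col(1,1)$ and $w=\col(1,-1)$, we have
\[
Au=-w,\qquad (A-6BC)w=5u.
\]
Inequality \eqref{eq:common} would give $u^TPw>0$ at $\kappa=0$ and $u^TPw<0$ at $\kappa=6$. This is an instance of the two-matrix obstruction of \citet{Shorten2003}.

By Proposition~\ref{pr:common}, conditions \eqref{eq:diag}--\eqref{eq:cont} are infeasible here for every approximation. The numerical certificate reported for this example therefore cannot be an exact solution of these conditions. This has no bearing on the validity of Theorem~\ref{th:main}, and it does not show that the system fails to be incrementally stable.
\end{example}

\section{Conclusion}

The LMI criterion for PWA Lur'e systems follows from one scalar differential inequality, once the certificate is viewed as a continuous selection of functions of time. The argument gives an exponential estimate for all Carath\'eodory solutions and does not refer to their switching times.

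For scalar Lur'e systems on $\R^n$ with nonzero transfer function, the criterion forces a common quadratic Lyapunov function. Whether it can do better on bounded state spaces, where the shifts of Section~\ref{se:lure} are not available, is not addressed here.

\end{document}
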